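# Private Hierarchical Heavy Hitters Without a Fixed Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**

Biswas, Cormode, Kanza, Srivastava and Zhou release hierarchical heavy hitters (HHH) under differential privacy with polylogarithmic error, provided that the threshold is fixed in advance. We show that this proviso is essential, and we determine the cost of dropping it. Suppose that one private release, such as a synthetic dataset or a tree of noisy counts, must yield the HHH for any threshold, with two-sided additive error. Take $n$ records, constant $\varepsilon\le 1$, and $\delta=n^{-c}$ for a constant $c\ge1$. On worst-case hierarchies of fixed height $h\ge3$, the optimal error is $n^{(h-2)/(5h-8)}$ up to polylogarithmic factors. On height 2 it is polylogarithmic. For heights between a large multiple of $\sqrt{\log n}$ and $\mathrm{poly}(n)$, it is $n^{1/5}\cdot2^{-\Theta(\sqrt{\log n})}$, and prefixes of $O(\log n)$-bit strings already require this much. Ordinary heavy nodes can be released for all thresholds with polylogarithmic error, so the two problems are polynomially separated in this setting.

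## 1 Introduction

A node of a hierarchy is a *hierarchical heavy hitter* if its count is at least a threshold $\tau$ after the records claimed by hierarchical heavy hitters below it have been removed [8]. Biswas, Cormode, Kanza, Srivastava and Zhou [4] began the study of this problem under *differential privacy* (DP). Their offline algorithm takes $\tau$ as input and misclassifies a node only if its residual count is within $\alpha$ of $\tau$. Here $\alpha$ is polylogarithmic in the height and in $1/\delta$, and it does not depend on the number of heavy hitters.

A data curator often does not know the threshold. A statistics office publishes once, and each reader decides later how large a group must be to matter. For ordinary heavy hitters this causes no difficulty, because one noisy histogram serves every threshold. It is natural to expect the same of HHH. Indeed, the histogram baselines in [4] and the sketch release in its streaming algorithm do not use $\tau$, which enters only in post-processing. We ask how accurate any release of this kind can be.

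A small example shows the difficulty. Take a node with two leaves, of counts 10 and 14.

| Threshold | Selected | Records passed to the node's parent |
|---|---|---|
| 8 | both leaves | 0 |
| 12 | the leaf of count 14 | 10 |
| 16 | the node itself | 0 |

These three nodes test whether the threshold lies in an interval. We combine such tests so that each threshold makes the root count a different subset of the records. An analyst who varies $\tau$ can then run a reconstruction attack.

### 1.1 Related work

#### *1.1.1 Private Heavy Hitters in Trees*

The offline algorithm of [4] adapts the threshold monitor of Kaplan, Mansour and Stemmer [16]. A related task is to find the *heavy nodes*, whose unconditional counts exceed $\tau$. It was studied by Ghazi et al. [13] and by Lebeda, Erb, Cebere and Bellet [17]. Bao, Cormode, Xiao and Yu [2] achieve error $O_{\varepsilon,\delta}(\log\log h)$ for it, and Lebeda and Wu [18] give optimal pure-DP bounds on complete trees.

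Section 3.2 of [4] suggests that HHH may be harder than heavy nodes. We know of no earlier lower bound that separates them, and of no earlier study of private HHH at many thresholds.

#### *1.1.2 Techniques*

Our attack follows the reconstruction attacks of Dinur and Nissim [9], with the Hadamard queries of Dwork and Yekhanin [11]. It is analysed by a correlation argument in the style of fingerprinting [6]. Embedding many queries in one run of a mechanism is how Jain et al. [15] prove polynomial lower bounds under continual observation. In our setting the dataset never changes.

Our algorithm uses the factorisation mechanism (see [12]) and dyadic decompositions [7, 10]. It also uses heavy paths, which Bernardini et al. [3] applied to private counting on trees. The idea that items which rarely change state are cheap to count appears in work on private distinct elements [1, 14]. Finally, exact HHH is the greedy procedure familiar from max–min tree partitioning [20], and Lemma 4.2.1 is a noise-tolerant form of the exchange argument for that procedure.

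### 1.2 Our results

Let $0<\varepsilon\le1$ and $N:=\varepsilon n$. The notation $\tilde O$ hides factors polynomial in $\log(nh/(\delta\beta))$, where $\beta$ is the failure probability.

#### *1.2.1 Lower Bounds*

Let $\delta\le1/n$ and let $N$ be large enough. For each fixed $h\ge3$, some hierarchy of height $h$ forces error
$$\Omega_h\big(N^{(h-2)/(5h-8)}/\varepsilon\big).$$
The exponents are $1/7,\ 1/6,\ 3/17,\dots$ and tend to $1/5$. Height $O(\sqrt{\log N})$ forces error $N^{1/5}2^{-O(\sqrt{\log N})}/\varepsilon$, and so does a complete binary tree of height $O(\log N)$. These bounds hold even if each threshold, taken alone, is answered correctly with probability only $2/3$.

Consequently, the two-sided guarantee of [4, Theorem 3.6.2] cannot be obtained by post-processing any private release that ignores $\tau$. The streaming coverage guarantee [4, Theorem 4.1.5] is one-sided, and no private sketch that ignores $\tau$ can make it two-sided with polylogarithmic error, even with unlimited space.

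#### *1.2.2 Upper Bounds*

For $0<\delta<1/10$, one algorithm matches all of these bounds. Its error is $\tilde O(N^{(h-2)/(5h-8)}/\varepsilon)$ for each fixed $h\ge2$, and $\tilde O(N^{1/5}2^{-\sqrt{\log N}/20}/\varepsilon)$ on every hierarchy. The analysis shows that a subtree can react to many thresholds only if it holds many records.

We also obtain the following, each for small enough $\delta/\varepsilon>0$ and large enough $n$.

1. Answering $k$ thresholds costs $\sqrt k/\varepsilon$ in the worst case, up to polylogarithmic factors, already at height 3. The hierarchy removes the cost of composing over levels, but not over thresholds.
2. If a further error $\zeta\tau$ is tolerated, for small $\zeta$, the optimal additive error for all thresholds is $1/(\varepsilon\sqrt\zeta)$, up to polylogarithmic factors.

Our separation from heavy nodes concerns many thresholds, and we make no claim about a single one. The constants in the lower bounds are large and have not been optimised.

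**Section 2** defines the problem. **Section 3** proves the lower bounds and **Section 4** gives the algorithm. The appendices treat heavy nodes and relative error.

## 2 Prelims and Problem Statement

### 2.1 General Notation

Logarithms are to base 2, and $[n]=\{1,\dots,n\}$. A sequence has *at most $r$ pieces* if it splits into at most $r$ constant runs. We write $M\circ M'$ for the entrywise product.

The factorisation norm $\gamma_2(M)$ is the minimum, over factorisations $M=LR$ in which all columns of $R$ have Euclidean norm at most 1, of the largest Euclidean norm of a row of $L$. We use the following standard facts (see [19]).

* $\gamma_2$ is a norm. It does not increase when rows or columns are deleted, repeated, permuted or set to zero.
* $\gamma_2(M\circ M')\le\gamma_2(M)\gamma_2(M')$, by tensoring the two factorisations.
* A matrix with $k$ rows and entries in $[-1,1]$ has $\gamma_2\le\sqrt k$.

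**Lemma 2.1.1 (Few Pieces)** Let $M$ have entries in $[-1,1]$ and at most $2^{\lambda-1}$ columns, for an integer $\lambda$. If every row has at most $r$ pieces, then $\gamma_2(M)\le\lambda\sqrt{2r}$. The same holds with rows and columns exchanged.

*Proof.* Let the rows of $R$ be the indicators of the dyadic intervals, so that each column of $R$ has at most $\lambda$ ones. Each piece is a disjoint union of at most $2\lambda$ dyadic intervals. Hence $M=LR$, where each row of $L$ has at most $2r\lambda$ nonzero entries, all in $[-1,1]$. Rescale the two factors by $\sqrt\lambda$. For the last claim, $\gamma_2$ is invariant under transposition. □

### 2.2 Differential Privacy Definitions

Two datasets are neighbours if one is the other with one record added.

**Definition 2.2.1 (Differential Privacy)** A mechanism $\mathcal M$ is $(\varepsilon,\delta)$-DP if $\Pr[\mathcal M(X)\in\mathcal A]\le e^\varepsilon\Pr[\mathcal M(X')\in\mathcal A]+\delta$ for all neighbours $X,X'$ and all events $\mathcal A$.

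The same inequality then holds for expectations of $[0,1]$-valued functions of the output. We use post-processing, basic composition and group privacy. The last says that for datasets differing in $B$ records, the parameters become $(B\varepsilon,Be^{B\varepsilon}\delta)$.

**Theorem 2.2.2 (Gaussian Mechanism [5])** Adding independent $\mathcal N(0,\sigma^2)$ noise to each coordinate of a query of $\ell_2$-sensitivity 1 is $1/(2\sigma^2)$-zCDP. For any fixed pair of neighbours, these parameters add under adaptive composition. A $\kappa$-zCDP mechanism is $(\kappa+2\sqrt{\kappa\ln(1/\delta)},\delta)$-DP for every $\delta>0$.

### 2.3 Hierarchies

A hierarchy $\mathcal H$ is a public finite rooted tree. Its height $h$ is measured in edges. We write $x\succeq p$ if $x$ is in the subtree of $p$, and we count a node among its own ancestors. A dataset $X$ is a multiset of at most $n$ leaves, where $n$ is public. The *unconditional count* $f_X(p)$ is the number of records in the subtree of $p$.

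**Definition 2.3.1 (Residual Count)** Let $\mathcal S\subseteq\mathcal H$ be a set of *selected* nodes. A node $x\succeq p$ *reaches* $p$ if no node on the path from $x$ to $p$, other than possibly $p$, is selected. It *passes* $p$ if in addition $p\notin\mathcal S$. The *residual count* $F_{X,\mathcal S}(p)$ is the number of records that reach $p$. We say that $p$ *emits* the records that pass it.

**Definition 2.3.2 (Coverage [4])** The set $\mathcal S$ is *$(\tau,\alpha)$-accurate* if $F_{X,\mathcal S}(p)\ge\tau-\alpha$ for all $p\in\mathcal S$, and $F_{X,\mathcal S}(p)\le\tau+\alpha$ for all $p\notin\mathcal S$.

Residuals are taken with respect to $\mathcal S$ itself, so an accurate set need not resemble the exact HHH.

**Definition 2.3.3 (Private HHH at Many Thresholds)** A mechanism for a set of thresholds $\mathcal T\subseteq(0,n]$ outputs a family $(\mathcal S_\tau)_{\tau\in\mathcal T}$.

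1. It is *weakly $\alpha$-accurate* if, for every $X$ and every $\tau\in\mathcal T$, the set $\mathcal S_\tau$ is $(\tau,\alpha)$-accurate with probability at least $2/3$.
2. It is *strongly $(\alpha,\beta)$-accurate* if, for every $X$, with probability at least $1-\beta$ every $\mathcal S_\tau$ is $(\tau,\alpha)$-accurate.

"All thresholds" means $\mathcal T=(0,n]$. A private synopsis, together with any rule for computing $\mathcal S_\tau$ from it, is such a mechanism.

We use one earlier algorithm as a black box.

**Theorem 2.3.4 (Heavy Nodes [2, Theorem 5.6])** Let $0<\varepsilon\le1$, $0<\delta<1/10$ and $\theta\ge0$. There is an $(\varepsilon,\delta)$-DP algorithm whose output is always an ancestor-closed set that contains every $p$ with $f_X(p)\ge\theta+E$ and no $p$ with $f_X(p)<\theta-E$. Here $E=O\big(\varepsilon^{-1}\log(1/\delta)\log(\log(h+2)/\delta)\big)$ does not depend on $\theta$.

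## 3 Lower Bounds

### 3.1 Technical Overview

A first attempt takes $k$ thresholds and $k$ secret bits. It puts each bit behind a *gate*, which lets the bit reach the root only at a prescribed set of thresholds. The root then compares a different subset sum with each threshold, and this forces error about $\sqrt k$ for constant $\varepsilon$. The thresholds must be about $\sqrt k$ apart, so they have size about $k^{3/2}$. Each of the $k$ gates switches about $k$ times, and each switch needs a few leaves of that size. This gives $n\approx k^{7/2}$ and the exponent $1/7$.

We do better by sharing gates. Let $k=b^d$, and place each bit behind $d$ nested gates, one for each base-$b$ digit of the threshold's index. The few gates near the root read the digits that change quickly, and the many gates far from the root read those that change slowly. The queries form a tensor power of a Hadamard matrix, yet there are only about $bk$ switches in total.

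### 3.2 The Construction

Fix $d\ge1$, and let $r=O(d)$ be an odd integer with $e^{-r/18}\le2^{-d-9}$. Let $q$ be the largest integer power of two with $e^{2r}q\le2^{-2d-6}$, so that $q=2^{-O(d)}$. For a power of two $b$, set
$$k=b^d,\qquad \mu=qk,\qquad w=\lfloor2^{-d-10}\sqrt\mu\rfloor,\qquad B=\lceil1/\varepsilon\rceil,\qquad g=Bw,\qquad T=20gk.$$
If $b$ exceeds a suitable absolute constant, then $\mu$ is an integer, $1\le w\le\mu$, and
$$2^{-O(d)}\sqrt k/\varepsilon\ \le\ g\ \le\ 2^{-d-9}\sqrt k/\varepsilon.\tag{1}$$

The thresholds are $\tau_j=T+2gj$ for $0\le j<k$. They satisfy $\tau_j-g\ge0.95T$ and $\tau_j+g\le1.1T$. In this subsection, "at $j$" refers to an arbitrary $(\tau_j,\alpha)$-accurate set with $\alpha<g$. Such a set selects every node with residual at least $\tau_j+g$, and no node with residual at most $\tau_j-g$.

**Lemma 3.2.1 (Windows)** For an interval $[u,u']$ of indices, a *window* is a node with two leaves, of counts $\tau_u-g$ and $\tau_{u'}+g$. It emits $\tau_u-g$ records at $j\in[u,u']$, and none at any other $j$.

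*Proof.* If $j<u$, both leaves are selected. If $u\le j\le u'$, only the second leaf is selected. The window then has residual $\tau_u-g\le\tau_j-g$, so it is not selected. If $j>u'$, neither leaf is selected. The window then has residual at least $2T$, so it is selected. □

**Lemma 3.2.2 (Gates)** Given disjoint intervals of indices, a *gate* is a node whose children are two windows for each interval, together with some *payload* children. Call it *closed* at the indices in these intervals and *open* at the others. Suppose the payload emits at most $T/10$ records at $j$. Then the gate emits exactly those records if it is open at $j$, and nothing if it is closed.

*Proof.* If the gate is open, its windows emit nothing, so its residual is at most $T/10$. If it is closed, two windows emit a total of at least $1.9T$ records, so it is selected. □

Let $W$ be a $b\times b$ Hadamard matrix, with rows and columns indexed by $\{0,\dots,b-1\}$. Write each index as $j=\sum_{t=1}^dj_tb^{t-1}$ in base $b$. The hierarchy has two parts.

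* **Nested gates.** For each $t\in[d]$ and each sequence $((i_1,s_1),\dots,(i_t,s_t))$ of pairs from $\{0,\dots,b-1\}\times\{\pm1\}$, there is a gate that is open at $j$ exactly when $W[j_t,i_t]=s_t$. The gates with $t=1$ are children of the root. For $t<d$, the payload consists of the $2b$ gates that extend the sequence. For $t=d$, it is one *secret leaf* $\ell=(i,s)$, which holds $B\xi_\ell$ records for a secret bit $\xi_\ell$.
* **Offset.** The root has a leaf child with $T-B\mu$ records. For each $u\in[k-1]$ it also has a gate child, closed on $[0,u-1]$, whose payload is a leaf with $2g$ records.

The height is $d+2$. Let $\mathcal L_j$ be the set of secret leaves whose $d$ gates are all open at $j$. It contains exactly one leaf for each $i\in\{0,\dots,b-1\}^d$, so $|\mathcal L_j|=k$. Put $Z_j=\sum_{\ell\in\mathcal L_j}\xi_\ell$.

**Lemma 3.2.3 (The Root Answers a Query)** At $j$, the root is selected if $Z_j-\mu\ge w$, and it is not selected if $Z_j-\mu\le-w$. The dataset has at most $bk^{5/2}/(2\varepsilon)$ records.

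*Proof.* Of any $2b$ nested gates with a common parent, exactly $b$ are open. By induction from the bottom, every payload in the nested part emits at most $Bk\le T/20$ records, so Lemma 3.2.2 applies throughout. This part sends $BZ_j$ records to the root.

The offset leaf has count at most $T-g$ and is not selected. Exactly $j$ offset gates are open. The root's residual is therefore
$$T-B\mu+2gj+BZ_j=\tau_j+B(Z_j-\mu),$$
which proves the first claim.

The digit $j_t$ is constant on blocks of length $b^{t-1}$, so a gate at depth $t$ needs at most $k/b^{t-1}$ intervals. The total number of intervals is at most
$$k+\sum_{t=1}^d(2b)^t\frac{k}{b^{t-1}}\le\frac94\,2^dbk.$$
Each interval costs at most $4.4T$ records. All other leaves together hold at most $T+2gk+2^dkB\le2^dbkT$ records. The total is at most $11\cdot2^dbkT=220\cdot2^dbk^2g$, and (1) finishes the proof. □

Every leaf count is at distance at least $g$ from every threshold. Hence replacing a leaf by a path, with the records at its bottom, does not change what is emitted. Adding empty subtrees changes nothing either. In particular, all leaves can be placed on one level.

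**Lemma 3.2.4 (Binary Version)** Lemma 3.2.3 also holds, with at most twice as many records, for a construction in the complete binary tree of any height at least $C\log k$, where $C$ is an absolute constant.

*Proof.* For $y\in\{\tau_u-g,\tau_{u'}+g\}$, let $P_y$ be a node with two leaves, of counts $0.8T$ and $y$. If $y>\tau_j$, the second leaf is selected and $P_y$ emits $0.8T$ records. Otherwise $P_y$ is selected and emits nothing.

The new window has the children $P_{\tau_u-g}$ and $P_{\tau_{u'}+g}$. Its residual is $1.6T$ for $j<u$, is $0.8T$ for $j\in[u,u']$, and is $0$ for $j>u'$. So it emits $0.8T$ records on $[u,u']$ and nothing elsewhere. It holds at most twice as many records as the old window.

For a gate, collect one window per interval under a balanced binary tree, and make a second copy of this tree. Collect the payload under a third balanced tree. Join the payload tree and the first window tree at a new node, and join that node and the second window tree at the gate. The intervals are disjoint, so each auxiliary node has residual at most $0.9T$ and is not selected. The gate has residual at least $1.6T$ when closed and at most $T/10$ when open.

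At the root, collect the offset under one balanced tree and the depth-one gates under another. Residuals in these trees are at most $\tau_j-B\mu\le\tau_j-g$ and $T/20$ respectively, so none of their auxiliary nodes is selected. The root's residual is thus unchanged. The height is $O(d\log b+\log k)=O(\log k)$, and we pad as described above. □

### 3.3 The Full Proof of the Lower Bound

**Theorem 3.3.1 ($k$ Thresholds)** There is an absolute constant $C$ with the following property. Let $d\ge1$, let $b\ge C$ be a power of two, and let $k=b^d$. Suppose that $0<\varepsilon\le1$, $0\le\delta\le2^{-Cd}\varepsilon$ and $n\ge bk^{5/2}/\varepsilon$. Then there are a number $g\ge2^{-Cd}\sqrt k/\varepsilon$, a set of $k$ thresholds of size at most $22gk\le n$, and a hierarchy of height $d+2$, for which no $(\varepsilon,\delta)$-DP mechanism is weakly $\alpha$-accurate with $\alpha<g$. The same holds for the complete binary tree of any height at least $C\log k$.

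*Proof.* Suppose that such a mechanism exists for the construction above. Draw the bits $\xi_\ell$ independently, each with mean $q$. Run the mechanism $r$ times on the resulting dataset. Let $y_j=1$ if most runs select the root at threshold $\tau_j$, and let $y_j=-1$ otherwise.

Define the $k\times2^dk$ matrix $A$ by $A[j,(i,s)]=\prod_{t}s_tW[j_t,i_t]$. Up to signs, its columns are those of the Hadamard matrix $W^{\otimes d}$, each repeated $2^d$ times. Therefore
$$\|A^{\mathsf T}y\|_2^2=2^dk^2.\tag{2}$$
Put $V_j=\sum_\ell A[j,\ell](\xi_\ell-q)$ and $\Gamma=\mathbb E\sum_jy_jV_j$. We bound $\Gamma$ in two ways.

**Accuracy.** The variable $Z_j$ is binomial, with mean $\mu$ and variance $v\in[\mu/2,\mu]$. Its fourth central moment is at most $3v^2+v\le4v^2$. Hölder's inequality gives $\mathbb E|Z_j-\mu|\ge\sqrt v/2\ge\sqrt\mu/3$.

Its characteristic function has modulus at most $e^{-2v\theta^2/\pi^2}$ for $|\theta|\le\pi$. By Fourier inversion, each value of $Z_j$ has probability at most $\sqrt{\pi/(8v)}\le1/\sqrt\mu$. Hence
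$$\Pr[|Z_j-\mu|<w]\le2w/\sqrt\mu\le2^{-d-9}.$$

Let $y_j^*$ be the sign of $Z_j-\mu$, taken to be 1 at zero. Whenever $|Z_j-\mu|\ge w$, Lemma 3.2.3 and Hoeffding's inequality show that $y_j\ne y_j^*$ with probability at most $e^{-r/18}$. Altogether, $\Pr[y_j\ne y_j^*]\le2^{-d-8}$.

We have $A[j,\ell]=1$ for $\ell\in\mathcal L_j$. So $V_j$ equals $Z_j-\mu$ plus a mean-zero term independent of $Z_j$, and $\mathbb E[y_j^*V_j]=\mathbb E|Z_j-\mu|$. Also $\mathbb EV_j^2\le2^d\mu$. By Cauchy–Schwarz,
$$\mathbb E[y_jV_j]\ge\frac{\sqrt\mu}3-2\sqrt{2^{-d-8}\cdot2^d\mu}\ge\frac{\sqrt\mu}5,\qquad\text{so}\qquad\Gamma\ge\frac{k\sqrt\mu}5.\tag{3}$$

**Privacy.** Flipping one bit changes $B\le2/\varepsilon$ records. By group privacy and composition, $y$ is $(2r,\delta')$-DP with respect to one bit, where $\delta'=15r\delta/\varepsilon$. For $C$ large enough, $\delta'\le2^{-2d-6}$.

Let $\pi_\ell(y)=\Pr[\xi_\ell=1\mid y]$, which has mean $q$. Since the bits are independent, privacy gives $\mathbb E[\pi_\ell\mid\xi_\ell=1]\le e^{2r}\mathbb E[\pi_\ell]+\delta'$. Thus
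$$\mathbb E(\pi_\ell-q)^2\le\mathbb E\pi_\ell^2=\mathbb E[\xi_\ell\pi_\ell]\le q(e^{2r}q+\delta')\le2^{-2d-5}q.$$
Conditioning on $y$, and then using Cauchy–Schwarz with (2), we get
$$\Gamma=\mathbb E\sum_\ell(A^{\mathsf T}y)_\ell(\pi_\ell-q)\le\sqrt{2^dk^2}\cdot\sqrt{2^dk\cdot2^{-2d-5}q}=\frac{k\sqrt\mu}{\sqrt{32}}.$$
This contradicts (3). □

The case $d=1$ gives the bound $\Omega(\sqrt k/\varepsilon)$ at height 3, for $n\ge k^{7/2}/\varepsilon$.

**Corollary 3.3.1.1 (All Thresholds)** There is an absolute constant $C'$ with the following property. Let $0<\varepsilon\le1$, $0\le\delta\le1/n$ and $N=\varepsilon n$. Consider $(\varepsilon,\delta)$-DP mechanisms that are weakly $\alpha$-accurate for all thresholds.

1. If $h\ge3$ and $N\ge2^{C'h}$, some hierarchy of height $h$ forces $\alpha\ge2^{-C'h}N^{(h-2)/(5h-8)}/\varepsilon$.
2. If $N$ is large enough, some hierarchy of height $\lceil\sqrt{\log N}\rceil+2$ forces $\alpha\ge N^{1/5}2^{-C'\sqrt{\log N}}/\varepsilon$. So does the complete binary tree of any height at least $C'\log N$.

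*Proof.* Given $d$, let $b$ be the largest power of two with $b^{(5d+2)/2}\le N$. Then $bk^{5/2}\le N$ and $\sqrt k\ge2^{-d/2}N^{d/(5d+2)}$. Note that $\delta\le\varepsilon/N$. So the hypotheses of Theorem 3.3.1 hold once $\log N$ is at least a large multiple of $d$.

For part 1, take $d=h-2$. For part 2, take $d=\lceil\sqrt{\log N}\rceil$ and use $d/(5d+2)\ge1/5-1/d$. □

## 4 Private Hierarchical Heavy Hitters at All Thresholds

### 4.1 Technical Overview

Take $\varepsilon$ constant and ignore logarithmic factors. For thresholds of size about $T$, a grid of $T/\alpha$ values suffices. Paying $\sqrt{T/\alpha}$ for them gives $\alpha\approx T^{1/3}$, which can be as large as $n^{1/3}$.

When $T$ is large, however, only $m\approx n/T$ nodes are selected. A residual is then a sum over about $m$ intervals of the tree, which suggests error $\sqrt m$. The two estimates meet at $n^{1/5}$.

To go below $\sqrt m$, we use a tension between small and large subtrees. Small subtrees may be numerous, but each changes its behaviour at few thresholds. Large subtrees may change often, but few of them are disjoint. We divide the nodes into layers by size, and show that leaving out any one layer gives a saving. In a shallow tree, every path misses a layer. In a deep tree, a Fourier expansion shows that all but an exponentially small part of the query matrix misses a layer.

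Throughout, $\lambda:=\lceil\log(n(h+1))\rceil+1$.

### 4.2 The Structure of Accurate Outputs

In this subsection, $\mathcal F$ is a forest with at most $n(h+1)$ nodes, listed in depth-first order. It holds at most $n$ records, which may sit at internal nodes. We are given $1\le a\le T/9$ with $T\le n$, and thresholds
$$T\le\tau_1<\dots<\tau_k\le3T/2,\qquad\tau_{j+1}-\tau_j>2a.$$
For each $j$, let $\mathcal S_j\subseteq\mathcal F$ be *any* $(\tau_j,a)$-accurate set. The *survival matrix* has $Q[j,x]=1$ if no ancestor of $x$ is in $\mathcal S_j$, and $Q[j,x]=0$ otherwise. Our goal is to bound $\gamma_2(Q)$.

Put $m=4n/T\ge4$. The selected nodes are reached by disjoint sets of at least $T/2$ records each, so $|\mathcal S_j|\le m/2$. Let $c_j(v)$ be the number of nodes of $\mathcal S_j$ in the subtree of $v$.

**Lemma 4.2.1 (Monotonicity)** For all $v$ and $j<k$, we have $c_{j+1}(v)\le c_j(v)$. If equality holds, every node that passes $v$ under $\mathcal S_{j+1}$ also passes $v$ under $\mathcal S_j$.

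*Proof.* We use induction from the leaves. Let $s$ and $s'$ be the sums of $c_j$ and $c_{j+1}$ over the children of $v$, so that $s'\le s$.

If $s'<s$, then $c_{j+1}(v)\le s'+1\le s\le c_j(v)$. Equality forces $v\in\mathcal S_{j+1}$, in which case nothing passes $v$ under $\mathcal S_{j+1}$.

If $s'=s$, then equality holds at every child. So every node that reaches $v$ under $\mathcal S_{j+1}$ also reaches it under $\mathcal S_j$. If $v\in\mathcal S_{j+1}$, its residual under $\mathcal S_j$ is therefore at least $\tau_{j+1}-a>\tau_j+a$, and $v\in\mathcal S_j$. This proves the inequality. Equality means that $v$ is in both sets or in neither, and the claim about passing follows. □

Give $v$ the weight $\omega(v)=c_1(v)+1\in[1,m)$. Weights do not decrease towards the roots. Fix an integer $D\ge1$ and an ancestor-closed set $\mathcal G\subseteq\mathcal F$, and put $\rho=m^{1/D}$. For $t\in[D]$, *layer $t$* is
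$$\{v\in\mathcal G:\rho^{t-1}\le\omega(v)<\rho^t\}.$$
Let $Q_t[j,x]=1$ if no ancestor of $x$ in layer $t$ is in $\mathcal S_j$, and $Q_t[j,x]=0$ otherwise.

**Lemma 4.2.2 (One Layer)** Each column of $Q_t$ has at most $2\rho^t$ pieces, and each row has at most $3m/\rho^{t-1}$ pieces.

*Proof.* *Columns.* If $x$ has no ancestor in layer $t$, its column is constant. Otherwise these ancestors form a path, from some $u$ up to some $v$, and $Q_t[j,x]$ indicates whether $u$ passes $v$. By Lemma 4.2.1, this can change from 0 to 1 only when $c_j(v)$ drops. That happens at most $c_1(v)$ times, so there are at most $2c_1(v)+2\le2\rho^t$ pieces.

*Rows.* The zeros of row $j$ are the subtrees of the topmost nodes of $\mathcal S_j$ in layer $t$. These subtrees are disjoint intervals, so it suffices to show that there are at most $m/\rho^{t-1}$ of them. For $t=1$ this follows from $|\mathcal S_j|\le m$. For $t\ge2$, each such node has $\omega(v)\ge\rho^{t-1}>1$, and hence $c_1(v)\ge\rho^{t-1}/2$. Now use $|\mathcal S_1|\le m/2$. □

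**Lemma 4.2.3 (A Missing Layer)** Let each $M_t$ be either $Q_t$ or the matrix $\chi_t$ with entries $2Q_t[j,x]-1$. For $\mathcal A\subseteq[D]$, let $M_{\mathcal A}$ be the entrywise product of the $M_t$ with $t\in\mathcal A$. Then
$$\gamma_2(M_{[D]})\le\lambda\sqrt{6Dm},\qquad\text{and}\qquad\gamma_2(M_{\mathcal A})\le5D\lambda^2\sqrt{m/\rho}\quad\text{if }\mathcal A\ne[D].$$

*Proof.* A product of sequences has no more pieces than its factors have in total, and an empty product has one. The rows of $M_{[D]}$ thus have at most $3Dm$ pieces, and Lemma 2.1.1 gives the first bound.

Now let $u\notin\mathcal A$. The product of the factors with $t<u$ has at most $2D\rho^{u-1}$ pieces in each column. The product of those with $t>u$ has at most $3Dm/\rho^u$ pieces in each row. Therefore
$$\gamma_2(M_{\mathcal A})\le\lambda\sqrt{4D\rho^{u-1}}\cdot\lambda\sqrt{6Dm/\rho^u}\le5D\lambda^2\sqrt{m/\rho}.\qquad\square$$

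**Theorem 4.2.4 (Norm of the Survival Matrix)**

1. If $h\ge2$ and every tree of $\mathcal F$ has height at most $h-1$, then $\gamma_2(Q)=O\big(h^2\lambda^3\,m^{(h-2)/(2h-2)}\big)$.
2. For any heights, $\gamma_2(Q)=O\big(\lambda^3\sqrt m\;2^{-\sqrt{\log m}/4}\big)$.

*Proof.* **Part 1.** Call a node *low* if its subtree has height at most 1, and let $\mathcal G$ consist of the other nodes. Take $D=h-1$. Then $Q=Q_0\circ Q_1\circ\dots\circ Q_D$, where $Q_0[j,x]$ indicates that no low ancestor of $x$ is in $\mathcal S_j$.

*Low nodes.* While a node's residual stays constant in $j$, it cannot go from unselected to selected, because $\tau_j+a<\tau_{j+1}-a$. So a leaf changes status at most once.

The residual of a node of height 1 changes only when a leaf child ceases to be selected, and it then grows by at least $T-a$. After two such increases it is at least $2(T-a)>3T/2+a$, and the node is selected from then on. Its status therefore has at most five pieces. Each column of $Q_0$ has at most six pieces, and $\gamma_2(Q_0)\le4\lambda$.

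*Other nodes.* Each $x$ has at most $h-2<D$ ancestors in $\mathcal G$, so some layer $u(x)$ contains none of them. On the columns with $u(x)=u$, the matrix $Q_1\circ\dots\circ Q_D$ agrees with the product that omits $Q_u$. Summing Lemma 4.2.3 over the $D$ values of $u$ gives
$$\gamma_2(Q_1\circ\dots\circ Q_D)\le5D^2\lambda^2\sqrt{m/\rho}.$$
Finally, $m/\rho=m^{(h-2)/(h-1)}$.

**Part 2.** Take $\mathcal G=\mathcal F$. Entry by entry,
$$Q=\prod_{t=1}^D\frac{1+\chi_t}2=2^{-D}\sum_{\mathcal A\subseteq[D]}\chi_{\mathcal A}.$$
Only one term uses every layer. By Lemma 4.2.3,
$$\gamma_2(Q)\le5D\lambda^2\sqrt{m/\rho}+2^{-D}\lambda\sqrt{6Dm}.$$
Choose $D=\lceil\sqrt{\log m}\rceil\le2\sqrt{\log m}$. Then both $\rho^{-1/2}$ and $2^{-D}$ are at most $2^{-\sqrt{\log m}/4}$, and $D=O(\lambda)$. □

### 4.3 The Algorithm

Let $\mathcal K$ be a public tree with at most $n(h+1)$ nodes. Partition it into *heavy paths* by joining each internal node to a child whose subtree has the most nodes. Subtree size at least doubles on moving up from one heavy path to another. So the route from any node to the root meets at most $\lambda$ heavy paths.

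Let $P=(v_1,\dots,v_z)$ be a heavy path, listed from the bottom. For $x\succeq v_z$, let $v_{e(x)}$ be the lowest ancestor of $x$ on $P$. Suppose that sets $\mathcal S_1,\dots,\mathcal S_k$ have been decided on the subtrees hanging from $P$. Define
$$Q_P[j,x]=\mathbb 1[x\text{ reaches }v_{e(x)}\text{ under }\mathcal S_j],\qquad M_P[(j,i),x]=Q_P[j,x]\cdot\mathbb 1[e(x)\le i].$$
These matrices depend only on earlier decisions. Let $\vec x_P$ list the number of records at each node $x\succeq v_z$. Put $G=M_P\vec x_P$ and $G(j,0)=0$.

Suppose $v_{i_0}$ is the highest node of $\mathcal S_j$ on $P$ strictly below $v_i$, with $i_0=0$ if there is none. Then
$$F_{X,\mathcal S_j}(v_i)=G(j,i)-G(j,i_0).\tag{4}$$

**Algorithm 1:** One Group of Thresholds

**Input:** Tree $\mathcal K$ with records at its nodes, thresholds $\tau_1,\dots,\tau_k$, noise scale $\sigma$.

1. Start with empty sets $\mathcal S_1,\dots,\mathcal S_k$. Apply steps 2–4 to each heavy path $P$, after all the paths below it.
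2. Take a factorisation $M_P=LR$ that attains $\gamma_2(M_P)$.
3. Compute $\tilde G=L\big(R\vec x_P+\mathcal N(0,\sigma^2I)\big)$, and set $\tilde G(j,0)=0$.
4. For each $j$, start with $i_0=0$ and scan $i=1,\dots,z$. Whenever $\tilde G(j,i)-\tilde G(j,i_0)\ge\tau_j$, add $v_i$ to $\mathcal S_j$ and set $i_0=i$.

**Algorithm 2:** All Thresholds

**Input:** Data $X$ over $\mathcal H$, privacy parameters $\varepsilon$ and $\delta$, accuracy parameter $a\ge1$.

1. Apply Theorem 2.3.4 with parameters $(\varepsilon/2,\delta/2)$ and $\theta=E+1$, obtaining $\mathcal K$.
2. If $\mathcal K$ is empty, or $|\mathcal K|>n(h+1)$, or $9a>n$, output empty sets and stop.
3. Move each record to its lowest ancestor in $\mathcal K$.
4. Form the grid of multiples of $3a$ in $[9a,n]$. Split it into groups $[T,3T/2)$, where $T=9a(3/2)^i$ for $i\ge0$.
5. Run Algorithm 1 on each nonempty group, with $\sigma=8\lambda\sqrt{\ln(2/\delta)}/\varepsilon$.
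6. For each $\tau\in(0,n]$, let $\mathcal S_\tau$ be the set computed for the nearest grid point.

**Theorem 4.3.1 (Privacy)** For $0<\varepsilon\le1$ and $0<\delta<1/10$, Algorithm 2 is $(\varepsilon,\delta)$-DP.

*Proof.* Fix $\mathcal K$. Step 3 maps neighbours to neighbours, which differ at some node $x$. Given the earlier outputs, the matrix $R$ for a path is fixed. The vector $R\vec x_P$ changes by at most 1 in Euclidean norm if $P$ contains an ancestor of $x$, and otherwise it does not change.

There are at most $\lambda$ such paths in each of at most $2\lambda$ groups. By Theorem 2.2.2, step 5 is $(\lambda^2/\sigma^2)$-zCDP, and hence $(\varepsilon/2,\delta/2)$-DP. Compose this with step 1. □

> **Remark:** Privacy does not rely on the earlier decisions being accurate. Inaccurate decisions can increase $\gamma_2(M_P)$, but this affects only the error.

**Theorem 4.3.2 (Coverage and Error)** Let $0<\varepsilon\le1$, $0<\delta<1/10$, $0<\beta<1$ and $N=\varepsilon n\ge2$. Let $\mathcal H$ have height at most $h$, where $h\ge2$. For a suitable choice of $a$, Algorithm 2 is strongly $(\alpha,\beta)$-accurate for all thresholds, with either of the bounds

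1. $\alpha=\tilde O\big(h^2N^{(h-2)/(5h-8)}/\varepsilon\big)$,
2. $\alpha=\tilde O\big(N^{1/5}\,2^{-\sqrt{\log N}/20}/\varepsilon\big)$.

Moreover, any $k$ given thresholds have an $(\varepsilon,\delta)$-DP mechanism that is strongly $(\tilde O(\sqrt k/\varepsilon),\beta)$-accurate.

*Proof.* **Pruning.** Every node of $\mathcal K$ has a record below it, so $|\mathcal K|\le n(h+1)$. Every node outside $\mathcal K$ has count below $2E+1$, so it may be left unselected if $a\ge2E+1$. For sets $\mathcal S\subseteq\mathcal K$, moving the records does not change the residual of any node of $\mathcal K$. If $9a>n$, empty sets have error at most $9a$. It remains to analyse steps 4–6 on $\mathcal K$.

**Noise.** Given the past, each entry of $\tilde G-G$ is a centred Gaussian with standard deviation at most $\sigma\gamma_2(M_P)$. As a function of $i$, the factor $\mathbb 1[e(x)\le i]$ has at most two pieces, so $\gamma_2(M_P)\le2\lambda\gamma_2(Q_P)$. There are at most $n|\mathcal K|$ entries in the whole run. By a union bound, with probability at least $1-\beta$ all of them satisfy
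$$|\tilde G(j,i)-G(j,i)|\le\tilde O(1/\varepsilon)\cdot\gamma_2(Q_P).\tag{5}$$
Assume this event from now on.

**Parameters.** For the two bounds, respectively, define
$$\Phi(m)=m^{(h-2)/(2h-2)},\qquad U=N^{(h-2)/(5h-8)},$$
$$\Phi(m)=\sqrt m\,2^{-\sqrt{\log m}/4},\qquad U=N^{1/5}2^{-\sqrt{\log N}/20}.$$
In both cases $U\ge1$, the function $\Phi$ is nondecreasing and at least 1 on $[4,\infty)$, and
$$\Phi(4N/U^3)\le2U.\tag{6}$$
In the first case, (6) follows from $N/U^3=N^{(2h-2)/(5h-8)}$. In the second, it follows from $N/U^3=N^{2/5}2^{3\sqrt{\log N}/20}$ and $\frac3{40}-\frac14\sqrt{2/5}<-\frac1{20}$.

**Induction over paths.** Fix a group $[T,3T/2)$, which contains $k\le T/a$ thresholds. Consider a path $P$, and suppose that all earlier decisions in this group meet Definition 2.3.2 with error $a$.

The subtrees hanging from $P$ form a forest of height at most $h-1$ that satisfies the hypotheses of Section 4.2. The matrix $Q_P$ is its survival matrix with some all-ones columns added, which increases $\gamma_2$ by at most 1. By Theorem 4.2.4 and the bound $\gamma_2(Q_P)\le\sqrt k$, the error in (5) is at most
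$$\frac\Lambda\varepsilon\min\Big\{\sqrt{T/a},\ \Phi(4n/T)\Big\}.$$
Here $\Lambda\ge1$ does not depend on $a$. It is $\tilde O(h^2)$ in the first case and $\tilde O(1)$ in the second, and we enlarge it so that $\Lambda/\varepsilon\ge2E+1$.

Choose $a=4\Lambda U/\varepsilon$. If $\varepsilon T\le U^3$, the first term of the minimum is at most $U$. Otherwise $4n/T\le4N/U^3$, and by (6) the second term is at most $2U$. In either case the error is at most $a/2$. By (4), the decisions on $P$ have error at most $a$, which completes the induction.

Every $\tau\in(0,n]$ is within $9a$ of the grid, so the final error is at most $10a$.

**Given thresholds.** Round the $k$ thresholds up to integers, which adds at most 1 to the error and leaves at most $n$ of them. Prune as before, and run Algorithm 1 once on all of them. The claim follows from (4), (5) and $\gamma_2(Q_P)\le\sqrt k$, which needs no assumption on spacing. □

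Together with Corollary 3.3.1.1, this proves the rates stated in the abstract.

## A Separation From Heavy Nodes

Heavy nodes are easy to release at all thresholds. This is essentially known [13, Section 1.3], and it also follows from the tools above.

Prune to $\mathcal K$ and move the records as in Algorithm 2. In depth-first order, each row of the matrix $\mathbb 1[x\succeq p]$ has at most three pieces, so its $\gamma_2$ norm is at most $3\lambda$. One Gaussian factorisation therefore estimates every $f_X(p)$ to within $\tilde O(1/\varepsilon)$, with probability $1-\beta$. Nodes outside $\mathcal K$ receive the estimate 0.

Comparing these estimates with $\tau$ finds the heavy nodes for every $\tau$ with error $\tilde O(1/\varepsilon)$. For $\delta\le1/n$ and large $N$, HHH needs error $\Omega(N^{1/7}/\varepsilon)$ already at height 3.

## B Relative Error

In the hard instances, the error is much smaller than the threshold. The next statement measures how much is gained by allowing error proportional to $\tau$.

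**Corollary B.1** Let $0<\varepsilon\le1$, let $\zeta>0$ and $\delta/\varepsilon>0$ be below a small absolute constant, and let $n\ge\zeta^{-7/2}/\varepsilon$. Require each $\mathcal S_\tau$ to be $(\tau,\zeta\tau+\alpha)$-accurate. Under $(\varepsilon,\delta)$-DP, $\alpha=\tilde O(1/(\varepsilon\sqrt\zeta))$ is achievable for all thresholds in the strong sense, on every hierarchy. On some hierarchy of height 3, $\alpha=\Omega(1/(\varepsilon\sqrt\zeta))$ is necessary even in the weak sense.

*Proof.* For the upper bound, apply the last part of Theorem 4.3.2 to the $O(\zeta^{-1}\log n)$ powers of $1+\zeta$ in $[1,n]$. Every $\tau\in(0,n]$ is within $\zeta\tau+1$ of one of them.

For the lower bound, apply Theorem 3.3.1 with $d=1$, and with $k=b$ the largest power of two that is at most $1/(50\zeta)$. Its thresholds satisfy $\zeta\tau\le22\zeta gk<g/2$. Hence $\alpha\ge g/2=\Omega(\sqrt k/\varepsilon)$. □
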